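\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\stc}{s_{\mathrm{tc}}}
\newcommand{\mx}{\mathit{max}}
\newcommand{\ind}{\mathbf{IND}}
\newcommand{\Aw}{A_{\Sigma w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\qsep}{\,.\,}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}

\title{A Short Proof of TC-Completeness for Words\\
using One Induction Axiom per Sentence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lev-Ami, Immerman, Reps,
Sagiv, Srivastava, and Yorsh: over a finite alphabet, every first-order
sentence in the vocabulary of words that holds in all non-empty finite
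words follows from their word axioms, an unfolding axiom for
reachability, and induction.

To prove a sentence $\varphi$, we show by induction on suffixes that
$\varphi$ holds whatever finite word is put in front of the suffix. A
substitution shows that this hypothesis is first-order. The proof uses
no automata and no games, and it does not need to show that reachability
is a linear order. Each sentence needs just one instance of induction,
without parameters.
\end{abstract}

\section{Introduction}

This paper revisits the question of why induction is enough for
first-order reasoning about reachability in a word, or equivalently, in
a labeled acyclic list.

Transitive closure (TC) is not first-order definable. To make it
available to first-order theorem provers, Lev-Ami et al.~\cite{LIR09}
represent the closure of a relation $s$ by a new symbol $\stc$, governed
by an unfolding axiom $T_1$ and an induction scheme $\ind$. These axioms
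have unintended models, in which $\stc$ relates points that no finite
path connects. Their completeness theorem says that, for words, no
first-order consequences are lost.

The original proof translates each formula into an automaton whose
states are first-order definable, and verifies the translation inside
the unintended models. The shortest other proof that we know comes from
an older method of Doets~\cite{Doe87,Doe89}. It first shows that $\stc$
is a linear order, and then uses Ehrenfeucht--Fra\"{\i}ss\'e games to
compare segments of that order with finite words. We keep two ideas from
that method: bounding the quantifier rank, and inducting over segments.
Our contributions are the following.

\smallskip
\textbf{A hypothesis that is inductive by definition.}
Let $\varphi$ hold in all words, and consider this property of a
structure $\cB$:
\begin{center}
for every finite word $w$, the result of putting $w$ in front of $\cB$
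satisfies $\varphi$.
\end{center}
One-letter words have the property, prefixing a letter preserves it, and
it implies $\varphi$. All three facts are immediate. What needs proof is
that the property is first-order, and this follows by splitting each
quantifier into two cases (Lemma~\ref{lem:prefix}).

\textbf{No order theory.}
We work with suffixes, because $T_1$ already says that a suffix consists
of its first point and the next suffix (Lemma~\ref{lem:suffix}). No
preliminary inductions for transitivity, acyclicity, or linearity are
required. As a result we obtain the full theorem with a single
parameter-free induction axiom for each sentence
(Theorem~\ref{thm:main}).

\textbf{Outline.}
Section~\ref{sec:prelim} fixes notation and recalls the axioms;
Section~\ref{sec:words} contains the proof;
Section~\ref{sec:example} works an example;
Section~\ref{sec:related} compares the proof with earlier ones; and
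Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\emph{Syntax}: Fix a finite, non-empty alphabet $\Sigma$. All formulas
are first-order formulas, with equality, over the \textbf{vocabulary of
words}: constants $0$ and $\mx$, binary relation symbols $s$ and $\stc$,
and a unary relation symbol $P_\sigma$ for each $\sigma\in\Sigma$. We
take $\lnot$, $\land$, and $\exists$ as primitive, and count $\true$ and
$\false$ as atomic. The scope of a quantifier extends as far to the
right as possible. The \textbf{rank} of a formula is the nesting depth
of its quantifiers.

We use one textbook fact (see, e.g., \cite{Lib04}):
\begin{quote}
\emph{For all $k$ and $m$, there are only finitely many formulas of rank
at most $k$ with free variables among $x_1,\dots,x_m$, up to logical
equivalence.}
\end{quote}
This follows by induction on $k$. After bound variables are renamed,
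such a formula is a Boolean combination of the finitely many atomic
formulas in $x_1,\dots,x_m$ and, if $k>0$, of formulas
$\exists x_{m+1}\qsep\psi$ with $\psi$ of rank at most $k-1$.

\smallskip
\noindent\emph{Semantics}: A \textbf{structure} $\cB$ has a non-empty,
possibly infinite universe $|\cB|$, and may interpret the symbols in any
way. It is a \textbf{TC model} if $\stc$ is the reflexive, transitive
closure of $s$. We identify a non-empty word $\sigma_0\cdots\sigma_n$, up
to isomorphism, with the TC model on $\{0,\dots,n\}$ in which the
constants denote $0$ and $n$, $s$ is the successor relation, and
$P_\sigma=\{i \mid \sigma_i=\sigma\}$. The empty word is written
$\epsilon$.

\subsection{Setting}

The axioms are those of~\cite{LIR09}. The set $\Gamma$ consists of
\[
T_1[s] \quad\equiv\quad \forall u,v\qsep \stc(u,v)\leftrightarrow
\bigl(u=v \lor \exists x\qsep s(u,x)\land\stc(x,v)\bigr)
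\]
and, for all formulas $Z(u)$ and $P(u)$, the induction axiom
\begin{align*}
\ind[Z,P,s] \quad\equiv\quad
&(\forall u\qsep Z(u)\rightarrow P(u))\land
 (\forall u,v\qsep P(u)\land s(u,v)\rightarrow P(v))\\
&\rightarrow\ \forall u,v\qsep Z(u)\land\stc(u,v)\rightarrow P(v).
\end{align*}
These hold in every TC model. The sentence $\Aw$ is the conjunction of
the word axioms:
\begin{enumerate}
\item[(A1)] $\forall x\qsep \lnot s(x,0)\land\lnot s(\mx,x)\land
 (x\ne 0\rightarrow\exists y\qsep s(y,x))\land
 (x\ne\mx\rightarrow\exists y\qsep s(x,y))$
\item[(A2)] $\forall x,y,z\qsep
 \bigl((s(x,y)\land s(x,z))\lor(s(y,x)\land s(z,x))\bigr)\rightarrow y=z$
\item[(A3)] $\forall x\qsep\stc(0,x)\land\stc(x,\mx)$
\item[(A4)] $\forall x\qsep\bigvee_{\sigma\in\Sigma}
 \bigl(P_\sigma(x)\land\bigwedge_{\tau\ne\sigma}\lnot P_\tau(x)\bigr)$
\end{enumerate}
To say that $\Gamma$ is \textbf{TC-complete wrt} $\Aw$ is to say that
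$\Gamma\cup\{\Aw\}$ proves each formula that holds in all TC models of
$\Aw$.

\section{TC-Completeness for Words}\label{sec:words}

In this section we prove the following.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be finite, and let $\varphi$ be a sentence in the
vocabulary of words that holds in every non-empty finite word over
$\Sigma$. Then there is a formula $C(u)$, with no other free variables,
such that
\[
\{\,T_1[s],\ \ind[C,C,s],\ \Aw\,\}\ \vdash\ \varphi .
\]
In particular, $\Gamma$ is TC-complete wrt $\Aw$.
\end{theorem}

The last assertion is the theorem of \cite[Section~4.3]{LIR09}. It
follows from the first because every non-empty word is a TC model of
$\Aw$, and a formula may be replaced by its universal closure.

We need two lemmas. The first expresses the induction hypothesis, and
the second describes one step of the induction.

\subsection{Prefixing a Word}

Let $\cB$ be any structure and let $\sigma\in\Sigma$. Form $\sigma\cB$
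from $\cB$ by adding a new element $e$ and exactly these new tuples:
\[
P_\sigma(e),\qquad s(e,0^{\cB}),\qquad
\stc(e,c)\ \text{ for all } c\in|\cB|\cup\{e\}.
\]
In $\sigma\cB$ the constant $0$ denotes $e$, and $\mx$ is unchanged. For
$w\in\Sigma^*$, define $w\cB$ by $\epsilon\cB=\cB$ and
$(w\sigma)\cB=w(\sigma\cB)$. When $\cB$ is a word, this is ordinary
concatenation.

\begin{lemma}\label{lem:prefix}
For every sentence $\varphi$ there is a sentence $\varphi^*$ such that,
for every structure $\cB$,
\[
\cB\models\varphi^* \quad\Longleftrightarrow\quad
w\cB\models\varphi\ \text{ for all } w\in\Sigma^*.
\]
\end{lemma}

\begin{proof}
For each formula $\psi$ and letter $\sigma$ we define a formula
$\psi_\sigma$ such that, for every $\cB$ and every assignment of
elements of $|\cB|$ to the variables,
\begin{equation}\label{eq:letter}
\cB\models\psi_\sigma \quad\Longleftrightarrow\quad
\sigma\cB\models\psi .
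\end{equation}
For atomic $\psi$ we read $\psi_\sigma$ off the definition of
$\sigma\cB$. Let $t$ stand for a variable or $\mx$. The atom $s(0,t)$
becomes $t=0$. The atoms $0=0$, $P_\sigma(0)$, $\stc(0,0)$, and
$\stc(0,t)$ become $\true$. All other atoms containing $0$ become
$\false$, and atoms without $0$ are unchanged. By recursion on the
number of connectives and quantifiers, put
\[
(\lnot\psi)_\sigma=\lnot\psi_\sigma,\qquad
(\psi\land\chi)_\sigma=\psi_\sigma\land\chi_\sigma,\qquad
(\exists x\qsep\psi)_\sigma=
(\psi[0/x])_\sigma\lor\exists x\qsep\psi_\sigma ,
\]
where $\psi[0/x]$ is $\psi$ with $0$ substituted for the free
occurrences of $x$. Then (\ref{eq:letter}) holds by induction, since a
witness in $\sigma\cB$ is either the element named $0$ or an element of
$|\cB|$. No clause raises the rank or introduces a free variable.

Now let $\varphi_\epsilon=\varphi$ and
$\varphi_{w\sigma}=(\varphi_w)_\sigma$. By (\ref{eq:letter}) and
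induction on the length of $w$, for every $\cB$ we have
$\cB\models\varphi_w$ iff $w\cB\models\varphi$. The sentences
$\varphi_w$ have rank at most that of $\varphi$, so they fall into
finitely many classes under logical equivalence. Let $\varphi^*$ be the
conjunction of one sentence from each class.
\end{proof}

\subsection{Suffixes of a Model}

Let $\cM\models T_1[s]\land\Aw$. For $a\in|\cM|$, put
$S(a)=\{c\mid\cM\models\stc(a,c)\}$. In this notation $T_1[s]$ reads
\begin{equation}\label{eq:unfold}
S(a)\ =\ \{a\}\ \cup\bigcup_{b\,:\,s(a,b)}S(b).
\end{equation}
Thus $a\in S(a)$, and $s(a,b)$ implies $\stc(a,b)$. Also $\mx\in S(a)$,
by (A3). We may therefore define the \textbf{suffix} $\cM_a$ to be the
restriction of $\cM$ to $S(a)$, with $0$ reinterpreted as $a$. Call
$S(a)$ \textbf{closed} if $S(c)\subseteq S(a)$ for every $c\in S(a)$.

\begin{lemma}\label{lem:suffix}
Let $\cM\models T_1[s]\land\Aw$.
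\begin{enumerate}
\item[(1)] $\cM_0=\cM$, the set $S(\mx)$ is closed, and $\cM_{\mx}$ is a
one-letter word.
\item[(2)] Suppose that $s(a,b)$ holds, $S(b)$ is closed, and
$\cM_b\models\forall x\qsep\lnot s(x,0)$. Then $S(a)$ is closed, and
$\cM_a\cong\sigma\cM_b$ for some $\sigma\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (A3), $S(0)=|\cM|$. By (A1) no $s$-edge leaves $\mx$, so
$S(\mx)=\{\mx\}$ by (\ref{eq:unfold}). By (A4), $\mx$ carries exactly
one letter.

(2) By (A2), $b$ is the only $s$-successor of $a$. So
(\ref{eq:unfold}) gives $S(a)=\{a\}\cup S(b)$, which is closed because
$S(b)$ is. We have $a\notin S(b)$, since otherwise $s(a,b)$ would be an
edge of $\cM_b$ into its element $0$. As $S(b)$ is closed, no
$c\in S(b)$ satisfies $\stc(c,a)$, and hence none satisfies $s(c,a)$.
Let $\sigma$ be the unique letter at $a$. The tuples of $\cM_a$ that
involve $a$ are then exactly $P_\sigma(a)$, $s(a,b)$, and $\stc(a,c)$
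for $c\in S(a)$, as in the definition of $\sigma\cM_b$.
\end{proof}

\subsection{The Induction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sentence $\forall x\qsep\lnot s(x,0)$ holds in all non-empty words,
so we may assume that it is a conjunct of $\varphi$. Take $\varphi^*$
from Lemma~\ref{lem:prefix} and a fresh variable $u$. Relativize
$\varphi^*$ to the suffix at $u$: replace $0$ by $u$, and each
$\exists x\qsep\psi$ by $\exists x\qsep\stc(u,x)\land\psi$. Call the
result $R(u)$, and put
\[
G(u)\ \equiv\ R(u)\land
\bigl(\forall x,y\qsep\stc(u,x)\land\stc(x,y)\rightarrow\stc(u,y)\bigr),
\qquad C(u)\ \equiv\ \lnot G(u).
\]
Let $\cM$ be a model of $T_1[s]$, $\ind[C,C,s]$, and $\Aw$. Since $R(a)$
holds in $\cM$ iff $\cM_a\models\varphi^*$, the formula $G(a)$ says:
\begin{center}
$S(a)$ is closed, and $w\cM_a\models\varphi$ for all $w\in\Sigma^*$.
\end{center}

First, $G(\mx)$ holds: by Lemma~\ref{lem:suffix}(1), $S(\mx)$ is closed
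and each $w\cM_{\mx}$ is a non-empty word.

Next, suppose that $s(a,b)$ and $G(b)$ hold. Taking $w=\epsilon$ gives
$\cM_b\models\varphi$, so Lemma~\ref{lem:suffix}(2) applies. Hence
$S(a)$ is closed, and $w\cM_a\cong(w\sigma)\cM_b\models\varphi$ for
every $w$. That is, $G(a)$ holds.

Thus $C$ is preserved along $s$-edges and fails at $\mx$. Since
$\stc(0,\mx)$ holds by (A3), $\ind[C,C,s]$ shows that $C$ fails at $0$.
So $G(0)$ holds, and $\cM=\cM_0\models\varphi$. The theorem follows by
G\"odel's completeness theorem.
\end{proof}

\section{An Example}\label{sec:example}

Let $\Sigma=\{\ta,\tb\}$. A word that starts with $\ta$ and ends with
$\tb$ contains the factor $\ta\tb$:
\[
\varphi\ \equiv\ P_\ta(0)\land P_\tb(\mx)\rightarrow E,
\qquad\text{where}\quad
E\ \equiv\ \exists x,y\qsep s(x,y)\land P_\ta(x)\land P_\tb(y).
\]
Induction is needed to prove this. The infinite word
$\ta\ta\ta\cdots\ \cdots\tb\tb\tb$, with $\stc$ interpreted as its order,
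satisfies $T_1[s]\land\Aw$ but not $\varphi$ (this model also appears in
\cite[Example~1.4]{GS16}).

Up to logical equivalence, $E_\ta$ is $P_\tb(0)\lor E$ and $E_\tb$ is
$E$. Hence $\varphi_\tb$ and $\varphi_{\ta\tb}$ are $\true$, while
$\varphi_\ta$ and $\varphi_{\ta\ta}$ are both
\[
P_\tb(\mx)\rightarrow P_\tb(0)\lor E .
\]
No further sentences arise, so we can take $\varphi^*$ to be
$\varphi\land\varphi_\ta$. The extra conjunct
$\forall x\qsep\lnot s(x,0)$ becomes $\true$ after one letter, so it
contributes only itself. We have recovered the natural invariant: a
suffix that ends with $\tb$ either starts with $\tb$ or contains
$\ta\tb$.

\section{Related Work}\label{sec:related}

\textbf{Proofs by Automata.}
The axioms and the completeness theorem are due to Lev-Ami et
al.~\cite{LIR09}. They construct automata with definable states for four
kinds of atomic formula, and carry the state definitions through the
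product, complement, and subset constructions, checking the transitions
in an arbitrary model of the axioms. Their last step, like ours, is an
instance of their \textbf{NoExit} scheme: $\ind[C,C,s]$ is logically
equivalent to $\mathbf{NoExit}[C,s]$. In their terminology,
Theorem~\ref{thm:main} says that one color class per sentence suffices
for words. Formalized automata have recently been used for a
completeness proof in B\"uchi arithmetic as well~\cite{Kov26}.

\textbf{Proofs by Games.}
The closest earlier work is that of Doets~\cite{Doe87,Doe89}, who
axiomatized the theories of several classes of labeled orders and trees
by first-order schemes. His approach has been adapted to finite words by
van Gool and Steinberg~\cite{GS16}, and related arguments for stronger
logics are given by Gheerbrant and ten Cate~\cite{GtC12} and by
Linkhorn~\cite{Lin22}. Je\v{r}\'abek~\cite{Jer24} gives a particularly
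short argument of this kind for well orders. He relativizes the
conjunction of all valid sentences of rank at most $k$ to intervals, and
proves the required composition lemma by games.

Call two structures $k$-equivalent if they agree on all sentences of
rank at most $k$. For the present theorem the method has four steps.
\begin{enumerate}
\item[(i)] Derive from $\Gamma\cup\{\Aw\}$ that $\stc$ is transitive,
antisymmetric, and total, with $s$ as its successor relation.
\item[(ii)] Show that ``the segment is $k$-equivalent to a finite word''
is first-order.
\item[(iii)] Show that adding a letter preserves $k$-equivalence, by
passing to a winning strategy with the Ehrenfeucht--Fra\"{\i}ss\'e
theorem, extending the strategy, and passing back.
\item[(iv)] Apply induction.
\end{enumerate}
Our proof shares step (iv), and the two tools behind step (ii), namely
relativization and the finiteness of the set of sentences of bounded
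rank up to equivalence. Step (i) shrinks to Lemma~\ref{lem:suffix},
which uses no induction axiom. Steps (ii) and (iii), including the
theorem on games, are replaced by Lemma~\ref{lem:prefix}. We never have
to match a segment with an equivalent finite word, because our
hypothesis mentions only the sentence to be proved.

\textbf{Derivatives and Preconditions.}
The translation $\psi\mapsto\psi_\sigma$ is not a new idea. It is the
simplest case of a Feferman--Vaught reduction~\cite{FV59}, in which one
summand is a single point, and it also implies the statement in step
(iii). It is a logical counterpart of Brzozowski's derivative of a
regular expression~\cite{Brz64}, and Traytel~\cite{Tra15} uses
derivatives of formulas to decide WS1S. In Dijkstra's
terms~\cite{Dij76}, $\varphi^*$ is the weakest liberal precondition of
$\varphi$ for a loop that pushes arbitrarily many letters onto a list.
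What we add is the use of this precondition, on suffixes, as the
induction formula in the completeness proof.

\section{Conclusion}\label{sec:concl}

TC-completeness for words follows from one strengthening of the
induction hypothesis: ask for $\varphi$ after every finite prefix. Two
questions are not addressed here.
\begin{itemize}
\item Our only bound on the size of $\varphi^*$ comes from counting
sentences of bounded rank. We have not studied how often it is small
enough to help a theorem prover.
\item Lev-Ami et al.\ conjecture TC-completeness for trees.
Lemma~\ref{lem:suffix} relies on each point having at most one
successor, and we make no claim about that case.
\end{itemize}

\begin{thebibliography}{LIR$^+$09}

\bibitem[Brz64]{Brz64}
J.~A. Brzozowski.
Derivatives of regular expressions.
\emph{Journal of the ACM}, 11(4):481--494, 1964.

\bibitem[Dij76]{Dij76}
E.~W. Dijkstra.
\emph{A Discipline of Programming}.
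Prentice-Hall, 1976.

\bibitem[Doe87]{Doe87}
K.~Doets.
\emph{Completeness and Definability: Applications of the Ehrenfeucht
Game in Second-Order and Intensional Logic}.
PhD thesis, University of Amsterdam, 1987.

\bibitem[Doe89]{Doe89}
K.~Doets.
Monadic $\Pi^1_1$-theories of $\Pi^1_1$-properties.
\emph{Notre Dame Journal of Formal Logic}, 30(2):224--240, 1989.

\bibitem[FV59]{FV59}
S.~Feferman and R.~L. Vaught.
The first order properties of products of algebraic systems.
\emph{Fundamenta Mathematicae}, 47:57--103, 1959.

\bibitem[GS16]{GS16}
S.~J. van Gool and B.~Steinberg.
Pro-aperiodic monoids and model theory.
arXiv:1609.07736, 2016.

\bibitem[GtC12]{GtC12}
A.~Gheerbrant and B.~ten Cate.
Complete axiomatizations of fragments of monadic second-order logic on
finite trees.
\emph{Logical Methods in Computer Science}, 8(4), 2012.
arXiv:1210.2620.

\bibitem[Je\v{r}24]{Jer24}
E.~Je\v{r}\'abek.
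A note on the theory of well orders.
arXiv:2405.05779, 2024.

\bibitem[Kov26]{Kov26}
K.~Kovalyov.
A natural axiomatization of B\"uchi arithmetic.
arXiv:2605.28408, 2026.

\bibitem[Lib04]{Lib04}
L.~Libkin.
\emph{Elements of Finite Model Theory}.
Springer, 2004.

\bibitem[Lin22]{Lin22}
D.~Linkhorn.
The pseudofinite monadic second order theory of words.
arXiv:2202.07774, 2022.

\bibitem[LIR$^+$09]{LIR09}
T.~Lev-Ami, N.~Immerman, T.~W. Reps, M.~Sagiv, S.~Srivastava, and
G.~Yorsh.
Simulating reachability using first-order logic with applications to
verification of linked data structures.
\emph{Logical Methods in Computer Science}, 5(2:12):1--30, 2009.
arXiv:0904.4902.

\bibitem[Tra15]{Tra15}
D.~Traytel.
A coalgebraic decision procedure for WS1S.
In \emph{Computer Science Logic (CSL 2015)}, volume~41 of \emph{LIPIcs},
2015. doi:10.4230/LIPIcs.CSL.2015.487.

\end{thebibliography}
\end{document}
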